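# LEARNING WITHOUT A TEACHER WHEN MEMORY IS LIMITED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An intermittent signal occupies one of $m$ independent channels, and a machine with $s$ bits of memory must discover which one from independent, unclassified observations. Fralick's Bayes system for this problem keeps essentially one register per channel. This report determines, within one logarithmic factor, how much learning time any reduction of that memory must cost.

Let $P$ and $Q\ll P$ be the known laws of an empty and an occupied channel. Let $h$ be their squared Hellinger distance and $D$ their receiver operating characteristic. For every such pair and every $m\ge8$, the number of observations required is at least a universal constant times
$$\frac1{D(sh/m)}+\frac1h .$$
An explicit machine attains this bound within a factor of order $\ln(2m/h)$, provided that $s$ is at least a constant times that logarithm. If $r$ passes over the data are allowed, $s$ is replaced by $rs$ in the bound.

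For a Rayleigh signal of unknown frequency, with fixed signal-to-noise ratio $R$ and fixed probability of occurrence, the bound is of order $(m/s)^{1/(1+R)}$ when $s\le m$. The results also give, within logarithmic factors, the fastest frequency hopping that can be followed and the value of a teacher. For a signal present with probability $p$, a teacher shortens learning by a factor of at most about $1/p$ when memory is ample, and at most about $1/p^2$ in general. Neither exponent can be lowered.

## I. INTRODUCTION

This report asks how far the memory of a machine that learns without a teacher can be reduced, and at what price.

### A. THE MEMORY PROBLEM

Fralick [Ref. 1] showed that a Bayes detector can learn from unclassified observations without growing in size. If the unknown parameter has $m$ possible values, $m-1$ real registers suffice. His principal example is a narrowband signal that appears at random times on one of $m$ frequencies. Among the problems he left open were the structure of the best system under a memory constraint and the derivation of tighter performance bounds.

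We treat these questions for a class of problems that contains this example, and also the equal-energy orthogonal signals in white gaussian noise of his Chapter III. In this class an observation splits into $m$ independent channels, and the unknown parameter selects the occupied one. We do not treat arbitrary parametric families.

A receiver that watches $s$ channels at a time needs $m/s$ observations just to visit them all. A better receiver glances at every channel and spends its memory on those that have just produced an unusual value. We show that no method of coding or pooling information across channels improves on this idea by more than a logarithmic factor, whatever the signal and noise laws may be.

### B. RELATED WORK

Hellman and Cover [Ref. 2] found the best limiting error of a finite-state test between two hypotheses. Later work is surveyed in Ref. 3. Shamir [Ref. 4] proved tradeoffs between memory and sample size for finding one biased coordinate among many. Related tradeoffs for correlations and hidden directions appear in Refs. 5 and 6.

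Three earlier results are closest to ours. We describe them for $k$ observations, $r$ passes, and a signal present with probability $p$.

1. The distributed data processing inequality of Braverman, Garg, Ma, Nguyen, and Woodruff [Ref. 7] gives $rsk\gtrsim m/(L\beta)$ when $Q\le LP$. Here $\beta$ is a strong data processing constant of the pair.
2. In the needle problem, one symbol is planted at rate $p$ in a uniform stream. Braverman, Garg, Li, Wang, Woodruff, and Zhang [Ref. 8] proved $rsk\gtrsim1/p^2$, removing a logarithm from a bound of Lovett and Zhang [Ref. 9].
3. Garg, Hastings, Pabbaraju, and Sharan [Ref. 10] proved $rsk\gtrsim m/(Mp^2)$ when $pk$ observations carry a signal whose law is at most $MP$. Their theorem also permits a further unknown parameter inside the channel, which ours does not.

When $Q\le LP$, our bound gives
$$rsk\gtrsim \frac{m}{Lh}.\tag{1.1}$$
Thus $h$ takes the place of $\beta$, which can be much larger. For Bernoulli laws with means $\epsilon$ and $2\epsilon$, $h$ has order $\epsilon$, while $\beta\gtrsim1/\ln(1/\epsilon)$.

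If a known signal law at most $MP$ occurs independently with probability $p$, then we may take $L=1+pM$, and $h\le\min(p,p^2M)$. Hence $Lh\le2Mp^2$, and (1.1) is at least as strong as the third bound. In Fralick's example our result is stronger by a power of $1/p$ (Chapter III). To our knowledge, no earlier lower bound is matched within a logarithm for every pair of laws and throughout this range of memory sizes.

Several ingredients are borrowed. Cutting a stream at random places is a device of Refs. 8–10. The information sums of Appendix B are of the kind introduced in Ref. 11. The cut-and-paste argument is from Ref. 12, and Lemma 3 is Jayram's [Ref. 13]. Our machine combines Wald's sequential test [Ref. 14] with the alert-and-confirm procedure of radar practice, and it resembles the sample-and-hold method [Ref. 15].

### C. ORGANIZATION, APPROACH, AND PRINCIPAL RESULTS

Chapter II describes the model and the machine. Chapter III gives the lower bound, which is the main contribution, and applies it to the unknown frequency. Chapters IV and V treat frequency hopping and the value of a teacher. The longer proofs are in the appendices.

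The new step in the lower bound is to cut the learning sequence by a sequential likelihood test run *backward* in time. This produces about $kh$ blocks, in each of which a very large likelihood factor can occur only at the first observation. The machine must carry that evidence to the end of the block. The cuts depend on the data and differ from channel to channel. Lemma 2 shows that all blocks ending at a given time can nevertheless be charged to the same memory contents.

## II. A LEARNING SYSTEM WITH LIMITED MEMORY

### A. THE MODEL

An observation is a row $X_t=(X_{t1},\dots,X_{tm})$ with entries in a standard Borel space. We assume $m\ge8$. The unknown parameter $\theta$ is uniform on $\{1,\dots,m\}$.

In each observation, independently, the signal is present with probability $p\in(0,1]$. When it is present, entry $\theta$ has law $F$. All other entries have the noise law $P$. We assume that $p$, $P$, and $F$ are known, that $F\ll P$, and that $F\ne P$. Given $\theta$, all entries are independent, and those in column $\theta$ have law
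$$Q=(1-p)P+pF .$$
Since $p=1$ is allowed, $Q$ can be any law other than $P$ that is absolutely continuous with respect to $P$.

Write $\ell=dQ/dP$, and define
$$h=1-E_P\sqrt\ell,\qquad D(\alpha)=\max\{E_Q\phi:\ 0\le\phi\le1,\ E_P\phi\le\alpha\}.\tag{2.1}$$
Thus $D(\alpha)$ is the best detection probability from one entry at false-alarm probability $\alpha$. The function $D$ is nondecreasing and concave on $[0,\infty)$, and
$$D(\alpha)\ge\min(\alpha,1),\qquad D(x\alpha)\ge xD(\alpha)\quad(0\le x\le1).\tag{2.2}$$
The results are expressed through
$$\tau(s)=\frac1{D(sh/m)}+\frac1h,\qquad \lambda=\ln\frac{2m}h .\tag{2.3}$$
The letters $c$ and $C$ denote positive universal constants, not always the same. A subscript shows dependence on a parameter.

### B. MACHINES AND PERFORMANCE MEASURES

**Definition.** An *$(s,r)$-machine* has at most $2^s$ states, where $s\ge1$, and reads $X_1,\dots,X_k$ in order, $r$ times. Its next state is any measurable function of the present state, the whole present observation, the time, the pass number, and a random seed independent of $\theta$ and the data. The initial state may depend on the seed. The *record* of the machine is its final state together with the seed. All outputs are computed from the record.

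The *learning time* $K(s,r)$ is the least $k$ for which some $(s,r)$-machine names $\theta$ with probability at least $2/3$. We write $K(s)=K(s,1)$.

Fralick measures performance by the risk of deciding whether a fresh observation contains the signal. We normalize this risk as
$$\rho=\gamma P_{\rm miss}+(1-\gamma)P_{\rm false\ alarm},\qquad 0<\gamma<1,$$
averaged over $\theta$. The decision may use the record and the fresh observation. Let $\rho_{\rm none}$ be the least risk with no learning sequence, and $\rho_{\rm known}$ the least risk when $\theta$ is given.

### C. THE ALARM-AND-TRIAL SYSTEM

The system has $N$ registers. In its one-pass form it performs three operations.

1. It applies to each entry a Neyman–Pearson test of size proportional to $Nh/m$. A positive result is an *alarm*.
2. On an alarm it assigns a free register, if there is one, to a sequential *trial* of that channel.
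3. It frees the register if the trial rejects. It names the channel and stops if the trial accepts.

A trial of an empty channel lasts $O(1/h)$ observations on average. This is why $N$ registers can support a false-alarm probability of order $Nh/m$.

**Theorem 1.** *Let $0<\epsilon<1$, and let $N,r\ge1$ be integers. There is an $(s,r)$-machine with $s\le C_\epsilon N\lambda$ which, for each value of $\theta$, names $\theta$ with probability at least $1-\epsilon$ whenever*
$$k\ge C_\epsilon\Big[\tau(rN)+\frac{\ln m}h\Big].$$
*Using the Bayes detector for the named channel then gives $\rho\le\rho_{\rm known}+\epsilon$.*

The proof is in Appendix A.

## III. LIMITS ON THE PERFORMANCE OF ALL SYSTEMS

### A. A DATA PROCESSING INEQUALITY FOR MEMORY

For finite measures put
$$d(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2,$$
so that $d(P,Q)=2h$. Let $\mu_j$ be the law of the record when $\theta=j$. Let $\mu_0$ be its law when every entry is noise. The next theorem allows the law of the occupied channel to vary with time.

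**Theorem 2.** *Suppose that, when $\theta=j$, the entries are independent, $X_{tj}$ has density $\ell_t\le L$ with respect to $P$, and all other entries have law $P$. Put $h_t=1-E_P\sqrt{\ell_t}$. Then every $(s,r)$-machine satisfies*
$$\sum_{j=1}^m d(\mu_j,\mu_0)\le50\,L\,rs\Big(1+16\sum_{t=1}^kh_t\Big).\tag{3.1}$$

The proof is in Appendix B.

### B. THE LEARNING TIME

We return to the model of Chapter II, with no bound on $\ell$. Write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

**Theorem 3.** *Put $\Gamma=(16k+1/h)\,D(rsh/m)$. Every $(s,r)$-machine with output $\hat\theta$ satisfies*
$$\Pr\{\hat\theta=\theta\}\le\frac2m+\min\{4kh,\ 101\,\Gamma\},\tag{3.2}$$
$$\rho_{\rm none}-\rho\le\frac1m\sum_{j=1}^m\mathrm{TV}(\mu_j,\mu_0)\le\min\{\sqrt{2kh},\ 8\sqrt\Gamma\}.\tag{3.3}$$
*For every $\epsilon>0$, both minima are at most $\epsilon$ for all real $k$ with $0<k\le c_\epsilon\tau(rs)$.*

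The proof is in Appendix C. Until $k$ is of order $\tau(rs)$, therefore, the machine cannot name the channel or distinguish its input from pure noise. Nor can it improve appreciably on a receiver that does not learn.

**Corollary.** *For all $s$ and $r$, $K(s,r)\ge c\,\tau(rs)$. If $s\ge C\lambda$, then*
$$c\,\tau(rs)\le K(s,r)\le C\lambda\,\tau(rs).\tag{3.4}$$

*Proof.* For the lower bound take $\epsilon=1/4$ in Theorem 3. For the upper bound use Theorem 1 with $N=\lfloor s/(C_{1/3}\lambda)\rfloor$. By (2.2), $\tau(rN)\le(s/N)\,\tau(rs)$. ∎

When $Q\le LP$ we have $D(\alpha)\le L\alpha$, which gives (1.1).

### C. EXAMPLE: A RAYLEIGH SIGNAL OF UNKNOWN FREQUENCY

Consider $m$ orthogonal frequencies in white gaussian noise. The signal has Rayleigh amplitude and uniform phase, drawn afresh in each observation. The complex amplitude at each frequency is circular gaussian, with variance $1$ under $P$ and $1+R$ under $F$. In this example, constants hidden in $\asymp$ and $\gtrsim$ may depend on $R$.

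Under $P$ the periodogram value $|x|^2$ is exponential with mean one, and
$$f(x)=\frac{dF}{dP}=\frac1{1+R}\exp\frac{R|x|^2}{1+R}.$$
The best tests compare $|x|^2$ with a threshold. Hence
$$D(\alpha)=(1-p)\alpha+p\,\alpha^{1/(1+R)}\qquad(\alpha\le1).\tag{3.5}$$

To find $h$, note that $(\sqrt{1+y}-1)^2\asymp\min(y^2,|y|)$ for $y\ge-1$, and take $y=p(f-1)$. Under $P$, the variable $f$ has density proportional to $v^{-2-1/R}$ on $v\ge1/(1+R)$. For $p\le1/2$ this gives
$$h\asymp p^2+p^2\int_2^{1/p}v^{-1/R}\,dv+p\int_{1/p}^\infty v^{-1-1/R}\,dv .$$
For $p>1/2$ we have $h\asymp1$. Therefore
$$h\asymp\begin{cases}p^2&R<1,\\ p^2\ln(e/p)&R=1,\\ p^{1+1/R}&R>1.\end{cases}\tag{3.6}$$

In each case $p\lesssim h^{R/(1+R)}$, so $D(h)\lesssim h$. For $s\le m$ the first term of $\tau$ thus determines its order, and
$$\tau(s)\asymp\min\Big\{\frac m{sh},\ \ \frac1p\Big(\frac m{sh}\Big)^{1/(1+R)}\Big\}.\tag{3.7}$$
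Three consequences follow.

1. For fixed $p$ and $R$ and for $C\lambda\le s\le m$, the learning time is $(m/s)^{1/(1+R)}$ within a factor $O(\ln m)$. At $R=1$, a memory of $\sqrt m$ bits learns in about $m^{1/4}$ observations.
2. For fixed $p$ and $R$, Fralick's system learns in $O(\ln m)$ observations, since it does at least as well as the machine of Theorem 1 with $N=m$. Any one-pass machine that keeps this speed needs at least a constant times $m/(\ln m)^{1+R}$ bits. His storage requirement can thus be reduced only by logarithmic factors without slowing the learning.
3. Learning in $k\ge p^{-1-1/R}$ observations requires $rs\gtrsim m/[h(pk)^{1+R}]$. The bound of Ref. 10, applied after truncating $f$ at the necessary level $M\asymp(pk)^R$, is $m/[p(pk)^{1+R}]$. The gain is the factor $p/h$, which has order $1/p$ for $R<1$ and $p^{-1/R}$ for $R>1$.

## IV. LEARNING A TIME-VARYING PARAMETER

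In Fralick's frequency-hopping model, $\theta$ is redrawn uniformly before each observation with probability $\eta$, independently of the past. Let $\theta_t$ be its value at time $t$. A one-pass machine computes $\hat\theta_t$ from its record after reading $X_t$. We say that it *tracks* the signal if $\Pr\{\hat\theta_t=\theta_t\}\ge2/3$ for all large $t$.

**Theorem 4.** *No $s$-bit machine tracks the signal if $\eta\ge C/\tau(s)$. Some $s$-bit machine tracks it if $s\ge C\lambda$ and $\eta\le c/(\lambda\tau(s))$.*

*Proof.* Fix $t$. Condition on the time of the latest draw of $\theta$ and on everything before it. What remains is the problem of Chapter II, with a given initial state and some number $n$ of observations. Moreover $En\le1/\eta$.

The right side of (3.2) is increasing and concave in $k$. It therefore bounds $\Pr\{\hat\theta_t=\theta_t\}$ when evaluated at $k=1/\eta$. This value is at most $1/2$ if $1/\eta\le c_{1/4}\tau(s)$.

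For the second assertion, divide time into frames of length $n=\lceil C\lambda\tau(s)\rceil$. Run the machine of Theorem 1 afresh in each frame, with $\epsilon=1/6$, and announce its answer throughout the next frame. Storing that answer takes $O(\lambda)$ further bits. The error probability is at most $1/6+2n\eta\le1/3$. ∎

For the Rayleigh signal with fixed $p$ and $R$, and with $C\lambda\le s\le m$, the fastest hopping that can be tracked has rate $(s/m)^{1/(1+R)}$, within a logarithmic factor.

## V. THE VALUE OF A TEACHER

### A. GENERAL BOUNDS

A teacher tells the machine whether each observation contains the signal. Let $K_T(s)$ be the one-pass learning time with a teacher. Let $h_F$, $D_F$, and $\tau_F$ be the quantities (2.1) and (2.3) for the pair $(P,F)$.

**Theorem 5.** *If $s\ge C\lambda$, then*
$$c\,\tau_F(s)/p\le K_T(s)\le C\lambda\,\tau_F(s)/p,\tag{5.1}$$
$$K(s)\le C\lambda\,p^{-2}K_T(s).\tag{5.2}$$
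*If also $s\ge m$, then $K(s)\le C\lambda\,p^{-1}K_T(s)$.*

*Proof.* Condition on all the teacher's labels, and suppose that $n$ of them report a signal. By the last remark of Appendix C, (3.2) holds with $(k,h,D)$ replaced by $(n,h_F,D_F)$. By concavity we may then replace $n$ by its mean $pk$. This gives the lower bound in (5.1).

For the upper bound, run the machine of Theorem 1 for $(P,F)$, with $\epsilon=1/6$, on the observations that contain the signal. Its clock fits in memory (Appendix A), and $\ln(2m/h_F)\le\lambda$ because $h\le ph_F$ by convexity. It needs $n\le C\lambda\tau_F(s)$ such observations. By Markov's inequality they arrive within time $6n/p$ with probability at least $5/6$.

Next write $f=dF/dP$. Since $\ell-1=p(f-1)$ and $\sqrt\ell+1\le2(\sqrt f+1)$, we have
$$|\sqrt\ell-1|\ge\tfrac p2\,|\sqrt f-1|.$$
Thus $h\ge p^2h_F/4$. Also $D\ge pD_F$. By (2.2), $\tau(s)\le4p^{-3}\tau_F(s)$, and (5.2) follows from (3.4) and (5.1).

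If $s\ge m$, then $D(sh/m)\ge h$. Hence $\tau(s)\le2/h\le8p^{-2}\tau_F(s)$, which gives the last assertion. ∎

### B. EXAMPLE

For the Rayleigh signal, $\tau_F(s)\asymp(m/s)^{1/(1+R)}$ when $s\le m$. If $s\le mp^{1+1/R}$, the second term in (3.7) is the smaller, and $p\tau/\tau_F\asymp h^{-1/(1+R)}$. If $s\ge m$, then $p\tau/\tau_F\asymp p/h$. For $s\ge C\lambda$, the ratio $K(s)/K_T(s)$ therefore has the following values, up to powers of $\lambda$ and constants depending on $R$.

| | Ample memory, $s\ge m$ | Scarce memory, $s\le mp^{1+1/R}$ |
|---|---|---|
| $R\le1$ | $p^{-1}$ | $p^{-2/(1+R)}$ |
| $R\ge1$ | $p^{-1/R}$ | $p^{-1/R}$ |

The behavior changes at a signal-to-noise ratio of 0 dB. Above it, a teacher is worth the same in both memory regimes. Below it, a shortage of memory raises the teacher's value by a power of $1/p$.

Neither exponent in Theorem 5 can be lowered. To see this, take $m=\lceil p^{-2-1/R}\rceil$ and let $p\to0$. Then $\lambda=O(\ln(1/p))$, and both columns of the table contain admissible values of $s$. The exponent $2/(1+R)$ approaches $2$ as $R$ is taken small.

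## VI. SUMMARY OF RESULTS AND SUGGESTIONS FOR FUTURE WORK

### A. RESULTS

For one occupied channel among $m$ independent channels, and for at least logarithmic memory, two classical quantities determine the best learning time within a logarithm. They are the Hellinger distance and the operating characteristic of a single channel. The alarm-and-trial system attains this time. The same kind of formula governs frequency hopping and learning with a teacher.

### B. PROBLEMS FOR ADDITIONAL RESEARCH

1. A factor $\lambda$ separates the two sides of (3.4). We have not determined for which laws it is needed.
2. Lemma 1 uses the independence of successive observations. Fading that persists from one observation to the next is not covered.
3. A matching characterization for strongly overlapping signals remains to be found.

## APPENDIX A. PROOF OF THEOREM 1

### 1. The Trial

Put $g_0=(\ell-1)/(\ell+1)$ and $\Delta=E_P[(\ell-1)^2/(\ell+1)]$. Since $(\sqrt\ell+1)^2\ge\ell+1$, we have $\Delta\ge2h$. Direct calculation gives
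$$E_Qg_0+E_Pg_0=0,\qquad E_Qg_0-E_Pg_0=\Delta,\qquad E_Qg_0^2+E_Pg_0^2=\Delta .$$

Let $g$ be $g_0$ rounded toward zero to a multiple of $\Delta/4$. Then $|g|\le1$, $E_Pg\le-\Delta/4$, and $E_Qg\ge\Delta/4$. Both second moments are at most $\Delta$. From $e^x\le1+x+x^2$ for $|x|\le1$ we obtain
$$E_Pe^{g/4}\le1,\qquad E_Qe^{-g/4}\le1 .$$

Set $\delta=\epsilon/5$, $a=4\ln(1/\delta)$, and $b=4\ln(2m/\delta^2)$. A trial sums $g$ over the entries of its channel that follow the alarm. It rejects when the sum is at most $-a$ and accepts when the sum is at least $b$. The maximal inequality for nonnegative supermartingales and Wald's identity give the following.

- Under $P$, it accepts with probability at most $e^{-b/4}$, and its mean duration is at most $2(a+1)/h$.
- Under $Q$, it rejects with probability at most $\delta$, and its mean duration is at most $2(b+1)/h$.

### 2. The Machine

Divide the channels into $r'=\min(r,m)$ groups, each of size at most $2m/r'$. Examine one group in each pass, clearing the registers between passes. Put
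$$\alpha_0=\frac{\delta h\min(1,rN/m)}{4a+6},\qquad k_1=\Big\lceil\frac1{\delta D(\alpha_0)}\Big\rceil,\qquad k_2=\Big\lceil\frac{2(b+1)}{\delta h}\Big\rceil .$$
During the first $k_1$ observations of a pass, alarms in the current group are raised by independently randomized tests attaining $D(\alpha_0)$. They are handled as in Chapter II. By (2.2),
$$k_1+k_2\le C_\epsilon[\tau(rN)+(\ln m)/h].$$

A register holds a channel number and a multiple of $\Delta/4$ in $(-a,b)$. This takes at most $C_\epsilon\lambda$ bits. Since $k_1\le C_\epsilon m/h$, a clock counting to $k_1$ also fits in $C_\epsilon\lambda$ bits.

### 3. The Probability of Failure

Extend the observation sequence indefinitely. Attach to each alarm the trial it would start, whether or not it receives a register. Let $t^*$ be the time of the first positive test in channel $\theta$. If $k\ge k_1+k_2$, the machine succeeds unless one of five events occurs.

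1. *The time $t^*$ exceeds $k_1$.* Since $Et^*=1/D(\alpha_0)$, this has probability at most $\delta$.
2. *At least $N$ trials of other channels in the group of $\theta$ are starting or in progress at time $t^*$.* At any fixed time their expected number is at most
$$\frac{2m}{r'}\,\alpha_0\Big(1+\frac{2(a+1)}h\Big)\le\delta N .$$
The time $t^*$ is independent of those channels, so the probability is at most $\delta$.
3. *The trial of $\theta$ started at $t^*$ rejects.* This has probability at most $\delta$.
4. *That trial lasts longer than $k_2$.* This has probability at most $\delta$, by Markov's inequality.
5. *Some trial of an empty channel accepts.* Since $\alpha_0k_1\le2/\delta$, this has probability at most $m\alpha_0k_1e^{-b/4}\le\delta$.

The total is at most $\epsilon$. The statement about $\rho$ follows because the normalized risk is at most one. ∎

## APPENDIX B. PROOF OF THEOREM 2

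We use the following standard properties of $d$. Its square root is a metric. It is jointly convex and does not increase under measurable maps. If $0\le G\le A$, then $d(G\mu,G\nu)\le A\,d(\mu,\nu)$. For probability measures,
$$\mathrm{TV}(\mu,\nu)^2\le d(\mu,\nu)\le \mathrm{KL}(\mu\|\nu),\qquad \mu(E)\le2\nu(E)+2d(\mu,\nu).\tag{B.1}$$
Information is measured in natural units.

### 1. Cutting a Column Backward

For a column $(x_1,\dots,x_k)$ put $\Lambda_{u,n}=\prod_{t=u}^n\ell_t(x_t)$. Let $T_n$ be the largest $u\le n$ for which $\Lambda_{u,n}\notin[1/4,4]$. Put $T_n=1$ if there is no such $u$. Define
$$G_{u,n}=\Lambda_{u,n}\mathbf 1\{T_n=u\},\qquad q_{u,n}=E_PG_{u,n}.$$

The function $G_{u,n}$ depends only on $x_u,\dots,x_n$. On the event $T_n=u$ we have $\Lambda_{u+1,n}\le4$, where an empty product is $1$. Hence $G_{u,n}\le4L$.

Let $\mathbf Q$ be the law of the occupied column. Then $q_{u,n}=\mathbf Q\{T_n=u\}$, so $\sum_uq_{u,n}=1$.

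Cut off the block $[T_k,k]$. Repeat from $n=T_k-1$, and continue until nothing remains. This gives a partition $\pi(x)$ of $\{1,\dots,k\}$ into intervals. A given partition $\pi$ occurs exactly when $T_n=u$ for each of its blocks $[u,n]$. Therefore
$$\prod_{t=1}^k\ell_t(x_t)=\sum_\pi\prod_{[u,n]\in\pi}G_{u,n},\qquad \mathbf Q\{\pi(x)=\pi\}=\prod_{[u,n]\in\pi}q_{u,n}.\tag{B.2}$$

Let $w_n$ be the $\mathbf Q$-probability that $n$ is the right end of a block. That event depends only on $x_{n+1},\dots,x_k$. Consequently
$$\mathbf Q\{[u,n]\in\pi(x)\}=w_nq_{u,n}.\tag{B.3}$$

**Lemma 1.** $\displaystyle\sum_nw_n\le1+16\sum_th_t$.

*Proof.* Work under $\mathbf Q$ and reveal $x_k,x_{k-1},\dots$ in turn. Start with $A_k=1$ and put $B_t=A_t\,\ell_t(x_t)^{-1/2}$. If $B_t\in[1/2,2]$, set $A_{t-1}=B_t$. Otherwise call $t$ an *exit* and set $A_{t-1}=1$. The number of blocks is at most one more than the number of exits.

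The variable $A_t$ lies in $[1/2,2]$ and is independent of $x_t$. Also $E\ell_t^{-1}\le1$ and $E\ell_t^{-1/2}=1-h_t$. Hence
$$E(B_t-1)^2\le E(A_t-1)^2+4h_t .$$
On the other hand,
$$(B_t-1)^2\ge(A_{t-1}-1)^2+\tfrac14\mathbf 1\{t\text{ is an exit}\}.$$
Taking expectations and summing over $t$ bounds the expected number of exits by $16\sum_th_t$. ∎

### 2. Information About a Block with a Random Beginning

In this section and the next two, expectations and informations refer to the law under which every entry is noise.

**Lemma 2.** *Fix $j$ and $n$, and evaluate $T_n$ and $G_{u,n}$ on column $j$. Let $Y$ be any function of $X_1,\dots,X_k$ with finitely many values. Put*
$$V_u=(Y,X_1,\dots,X_{u-1}),\qquad J=\sum_{t=1}^nI(X_{tj};Y\mid X_1,\dots,X_{t-1}).$$
*Then*
$$\sum_{u=1}^nE\Big(\sqrt{E[G_{u,n}\mid V_u]}-\sqrt{q_{u,n}}\Big)^2\le9LJ.\tag{B.4}$$

*Proof.* Let $\mathbb P$ be the law of $(Y,X_1,\dots,X_n)$. It can be generated in stages. First draw $Y$. Then, for $t=1,\dots,n$, draw $X_{tj}$ given $V_t$, and draw the rest of $X_t$ given $(V_t,X_{tj})$. Fix versions of these conditional laws that are defined everywhere.

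Let $\mathbb P'$ be generated in the same way, except that each $X_{tj}$ is drawn from $P$. The chain rule for relative entropy gives
$$d(\mathbb P,\mathbb P')\le\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_{t=1}^nI(X_{tj};V_t)=J.\tag{B.5}$$
The last equality holds because $X_{tj}$ is independent of the earlier rows. Under $\mathbb P'$, for every $u$, the entries $X_{uj},\dots,X_{nj}$ are independent with law $P$ and are independent of $V_u$.

Define three measures on pairs $(u,v)$:
$$\begin{aligned}
\sigma(u,dv)&=E_{\mathbb P}[G_{u,n};\,V_u\in dv],\\
\sigma'(u,dv)&=E_{\mathbb P'}[G_{u,n};\,V_u\in dv]=q_{u,n}\,\mathbb P'\{V_u\in dv\},\\
\sigma''(u,dv)&=q_{u,n}\,\mathbb P\{V_u\in dv\}.
\end{aligned}$$
The left side of (B.4) is $d(\sigma,\sigma'')$.

Put $G=\sum_uG_{u,n}$. At most one term is nonzero, so $G\le4L$. The measures $\sigma$ and $\sigma'$ are the images of $G\mathbb P$ and $G\mathbb P'$ under the same map $(T_n,V_{T_n})$. By (B.5),
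$$d(\sigma,\sigma')\le4LJ .$$

For each $u$, the two laws of $V_u$ are within $J$ of each other in $d$, again by (B.5). Thus
$$d(\sigma',\sigma'')\le\sum_uq_{u,n}J=J .$$
Since $L\ge1$, the triangle inequality gives $d(\sigma,\sigma'')\le(2\sqrt L+1)^2J\le9LJ$. ∎

### 3. Combining Blocks

The next lemma is a form of Jayram's inequality [Ref. 13]. We include its short proof.

**Lemma 3.** *Let $z_1,\dots,z_N$ be nonnegative random variables, and put $z_S=\prod_{i\in S}z_i$. If $Ez_S=1$ for every $S$, then*
$$E(\sqrt{z_1\cdots z_N}-1)^2\le4\sum_iE(\sqrt{z_i}-1)^2 .$$

*Proof.* Adding factors equal to $1$, we may assume that $N$ is a power of two. Regard $v_S=\sqrt{z_S}-1$ as an element of $L^2$. For disjoint $S$ and $S'$,
$$\|v_S-v_{S'}\|^2=2-2E\sqrt{z_{S\cup S'}}=\|v_{S\cup S'}\|^2 .$$

Let $e_n$ be the average of $\|v_S\|^2$ over sets of size $n$. Partition the indices at random into $b=N/n\ge2$ sets of size $n$. Any $b$ vectors satisfy
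$$\sum_{i<i'}\|v_i-v_{i'}\|^2\le b\sum_i\|v_i\|^2 .$$
Averaging over the partition gives $e_{2n}\le2e_n/(1-1/b)$.

Apply this for $n=1,2,4,\dots,N/2$. Since $\prod_{i\ge1}(1-2^{-i})\ge1/4$, we obtain $e_N\le4Ne_1$. ∎

### 4. Completion of the Proof

The seed has the same law under every hypothesis, so $d(\mu_j,\mu_0)$ is the average of its values for fixed seeds. We may therefore assume that the machine is deterministic.

Let $S_t$ be the list of the $r$ states held just after observation $t$ in the $r$ passes. Let $S_0$ list the states in which the passes begin.

*One partition.* Fix $j$ and a partition $\pi$ of positive $\mathbf Q$-probability. Let $\mu_{j,\pi}$ be the law of the final state when column $j$ has density $\prod_{[u,n]\in\pi}G_{u,n}/q_{u,n}$ and the other columns are independent noise. By (B.2), $\mu_j$ is the mixture of the $\mu_{j,\pi}$ with weights $\mathbf Q\{\pi(x)=\pi\}$.

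Let $\Pi$ consist of $S_0$ and of $S_n$ for all right ends $n$ of $\pi$. In any attainable value of $\Pi$, the first pass begins in the initial state and each later pass begins where the preceding one ended. By induction along the run, that value occurs exactly when, for each block $[u,n]$ and each pass, the rows $X_u,\dots,X_n$ carry the listed state at $u-1$ to the listed state at $n$.

This event is a product of conditions on the separate blocks. The condition on $[u,n]$ involves only the listed values of $S_{u-1}$ and $S_n$. Hence the blocks are independent given $\Pi$, and
$$z_{u,n}:=E[G_{u,n}/q_{u,n}\mid\Pi]=E[G_{u,n}/q_{u,n}\mid S_{u-1},S_n].\tag{B.6}$$
The last expression does not depend on the rest of $\pi$.

By conditional independence, the product of the $z_{u,n}$ over any set of blocks is the conditional expectation of the corresponding product of the $G_{u,n}/q_{u,n}$. It therefore has mean one. The product over all blocks is the likelihood ratio of $\Pi$. Since $\Pi$ determines the final state, Lemma 3 gives
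$$d(\mu_{j,\pi},\mu_0)\le4\sum_{[u,n]\in\pi}E(\sqrt{z_{u,n}}-1)^2 .$$

*Averaging over partitions.* By convexity and (B.3),
$$d(\mu_j,\mu_0)\le4\sum_nw_n\sum_uE\big(\sqrt{q_{u,n}z_{u,n}}-\sqrt{q_{u,n}}\big)^2,\tag{B.7}$$
where terms with $q_{u,n}=0$ are omitted.

For each $n$, take $Y=Y_n=(S_0,S_n)$ in Lemma 2, and call the resulting information sum $J_{j,n}$. The variable $V_u$ determines $(S_{u-1},S_n)$, since every pass can be run from its starting state through $X_1,\dots,X_{u-1}$. The function $y\mapsto(\sqrt y-\sqrt{q_{u,n}})^2$ is convex. By (B.6) and Jensen's inequality, the inner sum in (B.7) is at most the left side of (B.4). Thus
$$d(\mu_j,\mu_0)\le36L\sum_nw_nJ_{j,n}.$$

*Summing over channels.* The weights $w_n$ do not depend on $j$. Given the earlier rows, the entries of $X_t$ are independent. Therefore
$$\sum_jJ_{j,n}\le\sum_{t\le n}I(X_t;Y_n\mid X_1,\dots,X_{t-1})\le H(Y_n)\le2rs\ln2 .$$
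Lemma 1 and the inequality $72\ln2<50$ now give (3.1). ∎

## APPENDIX C. PROOF OF THEOREM 3

### 1. Bounds That Ignore Memory

By data processing,
$$d(\mu_j,\mu_0)\le2[1-(1-h)^k]\le2kh .$$
The events $\{\hat\theta=j\}$ are disjoint, so their $\mu_0$-probabilities sum to at most one. Now (B.1) gives the first member of each minimum in (3.2) and (3.3).

Given $\theta=j$, the risk is the expectation of a function of the record with values in $[0,1]$. Replacing $\mu_j$ by $\mu_0$ changes it by at most $\mathrm{TV}(\mu_j,\mu_0)$. After this replacement the record is independent of $\theta$, so the average risk is at least $\rho_{\rm none}$. This proves the first inequality in (3.3).

### 2. Truncation

Put $\alpha=rsh/m$. If $\alpha\ge1$, then $\Gamma\ge1$ and the bounds involving $\Gamma$ are trivial. Otherwise put $L=D(\alpha)/\alpha\ge1$ and $y=P\{\ell>L\}$. Then
$$\zeta:=E_P(\ell-L)_+\le D(y)-Ly\le D(\alpha).$$
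The last step uses monotonicity if $y\le\alpha$. If $y>\alpha$, it uses $D(y)\le Ly$, which follows from (2.2).

Since $E_P(1-\ell)_+=E_P(\ell-1)_+\ge\zeta$, there is $\kappa\in[0,1]$ for which
$$\ell'=\min(\ell,L)+\kappa(1-\ell)_+$$
is a probability density. It is at most $L$ and lies between $1$ and $\ell$ at every point. Hence $\tfrac12E_P(\sqrt{\ell'}-1)^2\le h$. The law $\ell'P$ has total variation distance $\zeta$ from $Q$.

Let $\mu_j'$ be the law of the record when $\ell'$ replaces $\ell$. Then
$$\mathrm{TV}(\mu_j,\mu_j')\le kD(\alpha)\le\Gamma/16 .$$
Theorem 2 gives
$$\frac1m\sum_jd(\mu_j',\mu_0)\le50L\,\frac\alpha h\,(1+16kh)=50\,\Gamma .$$

By (B.1), the probability of naming $\theta$ is at most $2/m+100\Gamma+\Gamma/16$. This proves (3.2). Likewise the average total variation distance is at most $\Gamma/16+\sqrt{50\Gamma}$, which is at most $8\sqrt\Gamma$ when $\Gamma\le1$. For $\Gamma>1$ that bound is trivial. This proves (3.3).

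### 3. Short Learning Sequences

Let $k=x\,\tau(rs)$ with $0<x\le1/4$. Then $k\min\{h,D(\alpha)\}\le2x$. If $kh>\sqrt x$, then $kh>2x$, so $kD(\alpha)\le2x$. In that case
$$\Gamma=kD(\alpha)\Big(16+\frac1{kh}\Big)\le32x+2\sqrt x\le18\sqrt x .$$
Thus $\min\{kh,\Gamma\}\le18\sqrt x$ in every case, which proves the last assertion. ∎

*Remark.* The proof is unchanged if rows of pure noise are inserted at fixed positions and $k$ counts only the other rows. At the inserted positions one takes $\ell_t=1$ in Theorem 2.
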